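# More MLP is Not All You Need: A Sharp Width Threshold for Nonlinear Queries in Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard attention layer reads its queries and keys linearly from one vector per token. We prove that the surrounding MLPs cannot efficiently undo this restriction. If such a layer approximates a non-degenerate softmax attention layer uniformly to constant accuracy, then either it is very large, or it represents almost all of the target's queries and keys linearly on a common set of tokens. The network preceding attention may be arbitrary. For the residual nonlinear query of Karbevski and Mijoski, with Gaussian weights and bottleneck $d/2$, this gives a sharp threshold. Residual width $3d/2$ suffices exactly. At width $(3/2-\eta)d$ and context length $n$, the number of heads, the magnitude of the logits or values, or the Lipschitz constant of the readout must reach $\min\{n,e^{\sqrt d}\}^{\Omega(1)}$ once $n$ exceeds a polynomial in $d$. This order is optimal. The same theorem shows that neither the head dimension nor the key-cache dimension of ordinary attention can be reduced by a constant fraction at lower cost, even with nonlinear encoders.

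## 1 Introduction

The queries and keys of a transformer layer are linear images of the same vector in $\mathbb R^d$. Whatever the preceding MLP computes, the pairs $(Q(x),K(x))$ therefore lie in a $d$-dimensional subspace of $\mathbb R^{2d}$.

Karbevski & Mijoski (2026) and Karbevski (2026) leave this subspace by setting $Q(x)=\frac12(x+f_\theta(x))$, with $f_\theta$ a bottleneck network. In their experiments this improves log-loss far more than widening the MLP does. They propose the dimension of the affine hull of the QKV map as an explanation, and ask for a quantitative measure of when a nonlinearity adds usable dimensions (Karbevski & Mijoski, 2026, Appendix H).

A larger hull does not by itself give a new function. A standard layer could re-encode the tokens nonlinearly, pack several features into one coordinate, spread the computation over many heads, and repair the result in the next MLP. We show that these devices fail even in combination, with two consequences.

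**(i) The price of a nonlinear query.** A random residual query with bottleneck $r$ is worth $(1-o(1))r$ additional residual dimensions. Below that width, constant-accuracy approximation is impossible for any preceding MLP and for superpolynomially many heads, provided the context is long enough.

**(ii) Incompressibility of keys.** For ordinary multi-head attention, the head dimension and the dimension of the key cache are both necessary up to a factor $1-o(1)$, in the same sense.

Section 2 states the general theorem and the measure of nonlinearity it yields. Section 3 evaluates that measure for the residual query. Section 4 discusses scope. Appendices A–C contain the proofs.

**Related work.** The closest lower bounds are those of Amsel et al. (2024), who show that low-rank heads cannot efficiently approximate a full-rank nearest-neighbour head. Their keys are linear projections of the given tokens and their readout is linear. We allow arbitrary encoders and nonlinear readouts, and we bound the residual width even when every head has full rank. Their bounds hold on average and for very short contexts, which ours do not.

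Sanford et al. (2023) and Liberty et al. (2026) prove lower bounds by counting bits. Our approximating layers may transmit far more bits than the target does. Konda (2026) studies exact identifiability within an architecture, whereas we compare different architectures at constant error.

Two of our tools have earlier roots. Diluting a token's influence through the softmax goes back to Hahn (2020). Our rectangle lemma belongs to the discrepancy approach to the log-rank conjecture (Lovett, 2016; Sudakov & Tomon, 2023; Hunter et al., 2024), and its proof uses a normalisation in the style of Lewis (1978) and Forster (2002).

## 2 The Linear Representation Theorem

**Notation.** Tokens are row vectors in a Borel set $\mathcal X\subseteq\mathbb R^d$, where $d=hd_k\ge2$. A *context* is a family $X=(x_j)_{j\in J}$ with $\emptyset\ne J\subseteq\{1,\dots,n\}$. Positions outside $J$ are masked as padding, and the output is read at $i=\max J$. For layers that do not use positions, padding can be deleted, so the contexts are just the sequences of length at most $n$.

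The *target* has Borel maps $q_a,k_a,v_a:\mathcal X\to\mathbb R^{d_k}$ for $a=1,\dots,h$, possibly nonlinear. Its output is $F=(F_1,\dots,F_h)$, where

$$F_a(X)=\sum_{j\in J}\operatorname{softmax}_j\big(s_a(x_i,x_j)\big)\,v_a(x_j),\qquad s_a(x,y)=\frac{\langle q_a(x),k_a(y)\rangle}{\sqrt{d_k}}.$$

We write $Q=(q_1,\dots,q_h)$ and $K=(k_1,\dots,k_h)$. A well-conditioned output matrix $W_O$ would change only constants.

**Definition 2.1 (Standard layer).** A *standard layer* $G$ of width $D$, with $H$ heads of dimension $\rho$, consists of:

- arbitrary bounded Borel encoders $z_j:\mathcal X\to\mathbb R^D$, one for each position;
- queries $\tilde q_b^{ij}(x)\in\mathbb R^\rho$, affine in $z_i(x)$, and keys $\tilde k_b^{ij}(y)\in\mathbb R^\rho$, affine in $z_j(y)$;
- arbitrary real biases $\beta_b^{ij}$, and arbitrary value maps $\tilde v_b^j$ into normed spaces;
- a readout $G(X)=\psi_i(x_i,o_1,\dots,o_H)\in\mathbb R^d$, where

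$$o_b(X)=\sum_{j\in J}\operatorname{softmax}_j\Big(\langle\tilde q_b^{ij}(x_i),\tilde k_b^{ij}(x_j)\rangle+\beta_b^{ij}\Big)\,\tilde v_b^j(x_j).$$

Its *key width* $D_K$ is the least number such that, at each position $j$, all keys $\tilde k_b^{ij}$ are affine functions of one map into $\mathbb R^{D_K}$. Its *size* is the least $S\ge\max\{d,H\}$ such that $|\langle\tilde q_b^{ij},\tilde k_b^{ij}\rangle|\le S$, $\|\tilde v_b^j\|\le S$, and

$$|G(X)-G(X')|\le S\sum_b\|o_b(X)-o_b(X')\|$$

whenever $X$ and $X'$ end in the same token at the same position.

The encoder stands for all tokenwise computation before attention, including normalisation. The readout contains the skip connection and all tokenwise computation after it. Size does not count the parameters of either. An ordinary block whose dimensions and weights are polynomial in $d$ has size polynomial in $d$. The dependence on $(i,j)$ accommodates rotary embeddings and relative biases.

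**Definition 2.2 (Regular target).** Let $P$ be a probability measure on $\mathcal X$ and let $B\ge1$. The pair $(F,P)$ is *$B$-regular* if, for every head $a$:

- **(R1)** $|q_a|,|k_a|,|v_a|\le B\sqrt{d_k}$ on $\mathcal X$.
- **(R2)** Each of $q_a$ and $k_a$ has a Borel right inverse on the ball of radius $\sqrt{d_k}/B$ about $0$.
- **(R3)** There are tokens $y_+,y_-$ with $k_a(y_\pm)=0$ and $|v_a(y_+)-v_a(y_-)|\ge\sqrt{d_k}/B$.
- **(R4)** $s_a(x,x)\le\log d$ for $P$-almost every $x$.

**Theorem 2.3 (Linear representation).** *For every $B\ge1$ and $\delta\in(0,1)$ there is $c>0$ with the following property. Let $(F,P)$ be $B$-regular. Let $G$ be a standard layer with $|G-F|\le\sqrt{d_k}/(30B)$ on every context, and suppose*

$$\log S\le c\,\min\Big\{\log n,\ \frac{d_k}{\sqrt{d_k+\rho}}\Big\}.\tag{1}$$

*Then there are a position $j_*$ and a set $\Omega\subseteq\mathcal X$ with $P(\Omega)\ge e^{-\delta d}$ such that every $\varphi\in\{q_1,\dots,q_h,k_1,\dots,k_h\}$ satisfies*

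$$\operatorname{dist}\big(\varphi(x)-\Lambda_\varphi(\tilde\varphi(x)),\,Z_\varphi\big)\le\delta\sqrt{d_k}\qquad\text{for all }x\in\Omega.\tag{2}$$

*Here $\Lambda_\varphi$ is affine and $Z_\varphi$ is a linear subspace of dimension at most $\delta d_k$. The map $\tilde\varphi$ is some query $\tilde q_b^{j_*j}$ if $\varphi$ is a query, and some key $\tilde k_b^{nj_*}$ if $\varphi$ is a key.*

The proof has three steps. First, an adversarial context shows that, for each query, every key must nearly maximise the excess of some head's logit over the target's logit. The shortfall from this maximum is a non-negative low-rank kernel. Second, a kernel of this kind that is often small is almost constant, in cut norm, on a large rectangle. Third, duality turns that constancy into (2). Appendix A proves the second step and Appendix B the other two.

The theorem identifies the relevant measure of nonlinearity.

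**Definition 2.4 (Robust hull dimension).** For a vector-valued map $\Phi$ on $\mathcal X$, let $\operatorname{hull}_\delta(\Phi)$ be the least dimension of an affine subspace $\mathcal V$ with

$$P\big(\operatorname{dist}(\Phi(x),\mathcal V)\le\delta\sqrt d\big)\ge e^{-\delta d}.$$

**Corollary 2.5 (Hull bound).** *Under the hypotheses of Theorem 2.3, with the constant $c$ belonging to $\delta/2$,*

$$D\ge\operatorname{hull}_\delta(Q,K)-\delta d,\qquad\min\{D_K,h\rho\}\ge\operatorname{hull}_\delta(K)-\delta d.$$

*Conversely, width $D=\dim\operatorname{aff}(Q,K)(\mathcal X)$ suffices to compute $F$ exactly with $h$ heads.*

*Proof.* All $2h$ maps $\tilde\varphi$ are affine in $z_{j_*}$. So on $\Omega$, the pair $(Q,K)$ lies within $\delta\sqrt d$ of the sum of an affine image of $\mathbb R^D$ and the subspace $\bigoplus_\varphi Z_\varphi$, whose dimension is at most $\delta d$. The $h$ selected keys jointly take values in an affine space of dimension at most $\min\{D_K,h\rho\}$, which gives the second bound. For the converse, let $z$ consist of affine coordinates on the hull. □

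## 3 The Width Threshold for the Residual Nonlinear Query

**Setup.** Fix $h\ge2$ and $0<\gamma<1-1/h$. Put $r=\lfloor\gamma d\rfloor$, and let $\mathcal X$ be the sphere of radius $\sqrt d$. The target has keys $xW_K$, values $xW_V$ and queries

$$Q(x)=\tfrac12\big(x+f(x)\big),\qquad f(x)=\operatorname{LN}\big(\operatorname{GELU}(\operatorname{RMSNorm}(x)W_1)W_2\big).\tag{3}$$

The matrices $W_1\in\mathbb R^{d\times r}$, $W_2\in\mathbb R^{r\times d}$ and $W_K,W_V\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. The normalisations have unit gains and a fixed regulariser $\varepsilon\in(0,1]$. The architecture trained by Karbevski & Mijoski (2026) has $h=12$ and $\gamma=1/2$.

**Theorem 3.1 (Sharp threshold).** *There is $\varepsilon_0>0$ such that for every $\eta\in(0,1)$ there are $c,C>0$ for which the following hold, with probability $1-o(1)$ as $d\to\infty$, for all $n\ge d$.*

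*(a) The target is computed exactly by a standard layer of size $d$ with linear values and*

$$D=d+r,\qquad D_K=d,\qquad\rho=d_k,\qquad H=h.$$

*(b) Suppose a standard layer has error at most $\varepsilon_0\sqrt d$ on every context and satisfies at least one of*

$$D\le(1-\eta)(d+r),\qquad D_K\le(1-\eta)d,\qquad\rho\le(1-\eta)d_k.\tag{4}$$

*Then its size is at least $\min\{n,e^{\sqrt d}\}^{c}$.*

*(c) Some standard layer with this error satisfies all of (4) and has size at most $\min\{n,e^{\sqrt d}\}^{C}$.*

The target's outputs have norm $O(\sqrt d)$, so the permitted error is a constant fraction of the output scale. That fraction does not depend on $\eta$.

*Remark 3.2 (Widening the MLP).* Take $\gamma=1/2$ and any fixed $p\ge1$. For large $d$, every standard layer of width at most $1.49d$ and size at most $d^p$ makes a constant error on some context of length $d^{O(p)}$. The width and depth of the MLP before attention are irrelevant. The MLP after attention matters only through its Lipschitz constant.

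**Corollary 3.3 (Ordinary attention).** *Replace (3) by $Q(x)=xW_Q$, where $W_Q$ is $I_d$ or an independent Gaussian matrix as above. Then part (b) still holds for the conditions $D_K\le(1-\eta)d$ and $\rho\le(1-\eta)d_k$.*

Since $D$ is unrestricted here, the approximating layer may itself use nonlinear queries. The bound on $D_K$ covers latent attention, in which all keys are linear images of one cached vector, however that vector is computed.

## 4 Discussion and Conclusion

**Symmetry interpretation.** The reparametrisation lemma of Karbevski & Mijoski (2026) shows that a linear change of token representation can be absorbed by attention. Theorem 2.3 is an approximate, local converse. Any encoder that supports an efficient approximation must retain the queries and keys in linear form on $\Omega$.

**Extensions.** The lower bounds persist under QK-normalisation (Appendix B.3). Per-head normalisation therefore cannot substitute for a nonlinear query. Theorem 2.3 also applies to nonlinear keys and to trained weights, whenever the target is regular.

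**Scope.** The results concern one attention layer with arbitrary tokenwise computation around it. They do not exclude simulation by a deeper stack of attention layers. The error is uniform over contexts, and the hard contexts depend on the approximating layer. Position-dependent layers are required to be correct on padded inputs too. The constants are far too small to give a numerical bound at $d=768$, and we make no prediction about log-loss.

**Conclusion.** The affine hull of the query-key map, in its robust form, is a resource that standard attention must supply in residual width. For the residual nonlinear query with bottleneck $d/2$, the required width is asymptotically $3d/2$.

## A Rectangles in Non-Negative Low-Rank Kernels

In this appendix $\mathbb P$ is a product probability measure on pairs $(x,y)$. A *rectangle* is a product of measurable sets, and $\mathbb E_R$ is expectation conditioned on the rectangle $R$. A kernel has *rank at most $m$* if it equals $\langle a(x),b(y)\rangle$ for bounded measurable maps $a,b$ into $\mathbb R^m$. A *test* is a kernel $\Gamma=\langle\xi(x),\zeta(y)\rangle$ of any finite dimension with $|\xi|,|\zeta|\le1$.

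We use Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979). For every finite signed measure $\nu$ and every test $\Gamma$,

$$\Big|\int\Gamma\,d\nu\Big|\le2\sup_{u,u'}\int u(x)u'(y)\,d\nu,$$

where $u,u'$ range over measurable functions with values $\pm1$. This follows from the matrix form by approximating $\xi$ and $\zeta$ with simple functions.

**Lemma A.1 (Selection).** *Let $M\ge1$ be a bounded measurable kernel, let $E$ be an event of positive probability, and let $0<\theta\le1$. There is a rectangle $R$ with $\mathbb P(E\cap R)>0$ such that*

$$\frac{\mathbb P(R)^\theta}{\mathbb E_RM}\ge\frac{\mathbb P(E)^2}{2\,\mathbb EM},\tag{5}$$

*and, for every test $\Gamma$,*

$$\Big|\mathbb E[\Gamma\mid E\cap R]-\frac{\mathbb E_R[M\Gamma]}{\mathbb E_RM}\Big|\le16\theta.\tag{6}$$

*Proof.* For rectangles of positive measure, put

$$\mathcal J(R)=\frac{\mathbb P(E\cap R)^{1+\theta}}{\int_RM\,d\mathbb P}\le\frac{\mathbb P(R)^\theta}{\mathbb E_RM}\le1.$$

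Choose $R$ with $(1+\theta)\mathcal J(R)\ge\sup\mathcal J$. Comparison with the whole space gives (5).

Let $\pi=\mathbb P(\cdot\mid E\cap R)$, and let $\omega$ be the probability measure on $R$ proportional to $M\,d\mathbb P$. By the choice of $R$, every rectangle $R'\subseteq R$ satisfies $\pi(R')^{1+\theta}\le(1+\theta)\omega(R')$. Since $p-p^{1+\theta}\le\theta$ on $[0,1]$, we get $\pi(R')-\omega(R')\le2\theta$.

The set $\{uu'=1\}$ is a disjoint union of two rectangles, and $\pi-\omega$ has total mass zero. Hence $\int uu'\,d(\pi-\omega)\le8\theta$, and Grothendieck's inequality gives (6). □

**Lemma A.2 (Flat rectangle).** *Let $N$ have rank at most $m\ge1$ and satisfy $0\le N\le U$. Suppose $\mathbb P(N\le\kappa)\ge\alpha>0$, where $\kappa\ge1$. For every $\theta\in(0,1]$ there is a rectangle $R$ with*

$$\log\frac1{\mathbb P(R)}\le128\sqrt m\,\log\frac{2(U+1)}{\alpha^2}+\frac4\theta$$

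*such that $|\mathbb E_R[(N-\mathbb E_RN)\Gamma]|\le512\,\theta\kappa$ for every test $\Gamma$.*

*Proof.* Put $M=N+\kappa$ and $E=\{N\le\kappa\}$. Apply Lemma A.1 with exponent $\theta_1=1/(128\sqrt m)$. Since $\kappa\le M\le\kappa(U+1)$, the resulting rectangle $R_1$ satisfies

$$\mathbb P(R_1)^{\theta_1}\ge\frac{\alpha^2}{2(U+1)}.\tag{7}$$

From now on we condition on $R_1$, which keeps the measure a product, and write $\mu=\mathbb EM$. The first two steps show that $\mu\le16\kappa$.

*Step 1 (normalise the factorisation).* Write $M/\mu=\langle a(x),b(y)\rangle$ almost everywhere, in a dimension $m'\le m+1$ for which $\mathbb E[b\otimes b]$ is nonsingular. The function

$$A\mapsto\log|\det A|-\mathbb E\sqrt{|bA|^2+m'^2}$$

tends to $-\infty$ as $\|A\|\to\infty$ or $\det A\to0$, so it attains a maximum on $\mathrm{GL}(m')$. Replace $b$ by $bA$ at a maximiser, and change $a$ to preserve the inner product. With $w=(|b|^2+m'^2)^{1/2}$, stationarity reads

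$$\mathbb E\big[(b\otimes b)/w\big]=I_{m'}.\tag{8}$$

Taking traces and using $|b|^2/w\ge w-m'$ gives $\mathbb Ew\le2m'$. By Cauchy–Schwarz and (8), $\mathbb E_y\langle a,b\rangle\le|a|\sqrt{2m'}$. Since $\mathbb E\langle a,b\rangle=1$, it follows that

$$\mathbb E|a|\ge\lambda:=(2m')^{-1/2}\ge64\theta_1.$$

*Step 2 (bound the mean).* Consider the test $\Gamma=\langle a,b\rangle/\big((|a|+\lambda)w\big)$. By (8) and Jensen's inequality,

$$\frac{\mathbb E[M\Gamma]}\mu=\mathbb E\frac{|a|^2}{|a|+\lambda}\ge\frac\lambda2.$$

On $E$ we have $\Gamma\le2\kappa/(\mu\lambda m')=4\lambda\kappa/\mu$. So (6) gives $\lambda/2-4\lambda\kappa/\mu\le16\theta_1\le\lambda/4$, that is, $\mu\le16\kappa$.

*Step 3 (flatten).* Apply Lemma A.1 inside $R_1$, with exponent $\theta$ and with the whole of $R_1$ as the event. By (5), the resulting rectangle $R$ has relative measure at least $32^{-1/\theta}$ and satisfies $\mathbb E_RM\le32\kappa$. Together with (7) this gives the bound on the measure. Multiplying (6) by $\mathbb E_RM$ gives the bound on tests. □

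## B Proof of the Linear Representation Theorem

Throughout, $c$ is sufficiently small in terms of $B$ and $\delta$. Condition (1) implies $\log2\le c\sqrt{d_k}$ and $n\ge S^{1/c}$. Thus $d_k$, $S$ and $n$ are as large as we need. Put

$$\kappa=6\log S,\qquad T=\frac14\min\Big\{\log n,\frac{d_k}{\sqrt{d_k+\rho}}\Big\},\qquad n_0=S^2e^{2T}.$$

Then $\kappa\le24cT$, $\ \log d\le T\le\sqrt{d_k}$, and $2hn_0\le2S^3\sqrt n<n/4$.

### B.1 Every Key Must Be Visible to Some Head

Fix a target head $a$, a token $x$ at position $i$, and a nonempty set $\mathcal Y\subseteq\mathcal X$ such that

$$s_a(x,x)\le T,\qquad|s_a(x,y)|\le T\quad(y\in\mathcal Y).\tag{9}$$

For $j<i$ and each head $b$ of $G$, define

$$\Delta_b^j(y)=\langle\tilde q_b^{ij}(x),\tilde k_b^{ij}(y)\rangle+\beta_b^{ij}-s_a(x,y),\qquad m_b^j=\sup_{\mathcal Y}\Delta_b^j,$$

$$N_b^{ij}(x,y)=m_b^j-\Delta_b^j(y)\ge0\qquad(y\in\mathcal Y).$$

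Call position $j$ *blind* if some *witness* $y_j\in\mathcal Y$ has $N_b^{ij}(x,y_j)>\kappa$ for every $b$.

**Lemma B.1 (Few blind positions).** *Fewer than $n_0$ positions are blind.*

*Proof.* Suppose otherwise. We construct two contexts that $F$ distinguishes and $G$ does not.

Consider the hyperplane bisecting the segment from $v_a(y_-)$ to $v_a(y_+)$ perpendicularly. At least half of the witness values lie in one of its closed half-spaces. Keep only the corresponding positions, and let $y_0\in\{y_+,y_-\}$ be the token whose value lies on the other side. By (R3), every convex combination of the retained witness values has distance at least $\sqrt{d_k}/(2B)$ from $v_a(y_0)$.

Call $e^{s_a(x,y)-T}$ the *mass* of a token $y$. Tokens in $\mathcal Y\cup\{y_0\}$ have mass in $[e^{-2T},1]$, and $x$ has mass at most $1$. Put $M=24B^2H$, place $x$ at position $i$, and fill retained positions as follows.

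1. For $b=1,\dots,H$ in turn, visit the unused positions in decreasing order of $m_b^j$. At each, place a token of $\mathcal Y$ with $\Delta_b^j\ge m_b^j-1$. Stop when the tokens placed for $b$ have total mass in $[1,2]$. Let $m_b$ be the last value of $m_b^j$ used.
2. Add copies of $y_0$ of total mass in $[M,M+1]$. Call the resulting context $X_0$.
3. Add witnesses, each at its own position, of total mass in $[M,M+1]$. Call the resulting context $X_1$.

This uses at most $(2H+2M+2)e^{2T}\le n_0/2$ positions, so it can be carried out.

*The target changes.* The token $x$ and the tokens of step 1 have total mass at most $3H$. By (R1),

$$|F_a(X_0)-v_a(y_0)|\le\frac{3H}M\cdot2B\sqrt{d_k}=\frac{\sqrt{d_k}}{4B}.$$

The witnesses carry at least a third of the mass of $X_1$. Therefore $|F_a(X_1)-F_a(X_0)|\ge\sqrt{d_k}/(12B)$.

*The standard layer barely changes.* In head $b$, the unnormalised attention weight of $y$ at position $j$ is its mass times $e^{T+\Delta_b^j(y)}$. The tokens placed for $b$ contribute at least $e^{T+m_b-1}$. Every position used in step 3 has $m_b^j\le m_b$, so the witnesses contribute at most $(M+1)e^{T+m_b-\kappa}$.

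The witnesses' share of attention is thus at most $e(M+1)S^{-6}$, and $o_b$ changes by at most $2S$ times this share. Hence

$$|G(X_1)-G(X_0)|\le2eH(M+1)S^{-4}\le50eB^2S^{-2}.$$

But the approximation hypothesis forces this difference to be at least $(\frac1{12}-\frac2{30})\sqrt{d_k}/B$. For large $S$ this is a contradiction. □

### B.2 From Visibility to Linearity

*Proof of Theorem 2.3.* Put $\tau=T/(B\sqrt{d_k})\le1/B$, and let $w$ be uniform on $[-1,1]^{d_k}$. By (R2) we may define a *query probe* for head $a$ as a token, depending on $w$, with $q_a=\tau w$. Define a *key probe* likewise by $k_a=\tau w$. By (R1) and (R4), condition (9) holds in two situations:

- $x$ is a query probe and $\mathcal Y=\mathcal X$;
- $x$ lies in a fixed set of full $P$-measure and $\mathcal Y$ is the set of key probes.

The suprema $m_b^j$ are continuous functions of the finite-dimensional query vectors, and blindness is an open condition on those vectors. All events below are therefore measurable.

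*Step 1 (choose the position).* Place a random query probe for head $a$ at position $n$. By Lemma B.1, fewer than $2n_0$ positions are blind with probability greater than $1/2$. Since $2hn_0<n/4$, we can choose $j_*\in(n/2,n)$ that is blind with probability at most $1/2$ for every $a$.

We treat the $2h$ maps $\varphi$ one at a time, starting with $\Omega$ equal to the full-measure set above. For each map we find a subset of the current $\Omega$, of relative measure at least $e^{-\delta d_k/2}$, on which (2) holds. Because (2) is pointwise, it survives later restrictions. The final set then has measure at least $e^{-\delta d}$.

*Step 2 (choose a head and a rectangle).* If $\varphi=k_a$, take $(i,j)=(n,j_*)$. Let $x$ be a random query probe, and independently draw $y$ from $P(\cdot\mid\Omega)$.

If $\varphi=q_a$, take $i=j_*$. Draw $x$ from $P(\cdot\mid\Omega)$, and let $y$ be an independent key probe. Since $j_*-1\ge2n_0$, Lemma B.1 provides a position $j<j_*$ that is blind with probability at most $1/2$.

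In either case, some head $b$ has $\mathbb P(N_b^{ij}\le\kappa)\ge1/(2H)$. Its kernel has the form

$$N(x,y)=\ell(x)-\langle\tilde q_b^{ij}(x),\tilde k_b^{ij}(y)\rangle+\frac{\langle q_a(x),k_a(y)\rangle}{\sqrt{d_k}}\tag{10}$$

with $\ell$ bounded. It has rank at most $\rho+d_k+1$ and satisfies $0\le N\le4S$. Let $\tilde\varphi$ be the query map of this head if $\varphi=q_a$, and its key map if $\varphi=k_a$.

Apply Lemma A.2 with $\theta=32/(\delta d_k)$. By (1), the first term of its measure bound is $O(cd_k)$. We obtain a rectangle $R$ with

$$\mathbb P(R)\ge e^{-\delta d_k/4}.$$

One side of $R$ is a subset $\Omega'\subseteq\Omega$. The other is a subset of the cube in which $w$ lies. All expectations below are conditioned on $R$.

*Step 3 (the probes still span most directions).* Let $\Sigma$ be the covariance of $w$. This variable is uniform on a set of volume at least $(2/e)^{d_k}$. The Gaussian maximises differential entropy at given covariance, so

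$$\det\Sigma\ge\Big(\frac4{2\pi e^3}\Big)^{d_k}\ge e^{-4d_k}.$$

Also $\operatorname{tr}\Sigma\le d_k$, so the product of any collection of its eigenvalues is at most $e^{d_k}$. Consequently at most $\delta d_k$ eigenvalues lie below $\lambda=e^{-5/\delta}$.

Let $Z_\varphi$ be the span of their eigenvectors, and let $\Pi$ be the orthogonal projector onto $Z_\varphi^\perp$. The vector $\zeta=(w-\mathbb Ew)\Sigma^{-1}\Pi$ satisfies

$$\mathbb E\zeta=0,\qquad\mathbb E[\zeta\otimes w]=\Pi,\qquad|\zeta|\le2\sqrt{d_k}/\lambda.$$

*Step 4 (duality).* Let

$$\mathcal E=\inf_{\Lambda\text{ affine}}\mathbb E\,|\varphi\Pi-\Lambda(\tilde\varphi)|.$$

This is the distance to a finite-dimensional subspace of $L^1(\Omega';\mathbb R^{d_k})$, so it is attained by some $\Lambda_\varphi$. By Hahn–Banach there is a measurable $\xi$ on $\Omega'$ with

$$|\xi|\le1,\qquad\mathbb E\xi=0,\qquad\mathbb E[\xi\otimes\tilde\varphi]=0,\qquad\mathbb E\langle\xi,\varphi\Pi\rangle=\mathcal E.$$

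Multiply (10) by $\langle\xi,\zeta\rangle$ and take expectations, using independence of the two sides. Constants and the term $\ell(x)$ contribute zero, because both $\xi$ and $\zeta$ are centred. The logit of $G$ contributes zero because $\mathbb E[\xi\otimes\tilde\varphi]=0$. What remains is

$$\mathbb E\big[(N-\mathbb EN)\langle\xi,\zeta\rangle\big]=\frac{\tau\mathcal E}{\sqrt{d_k}}.$$

Lemma A.2 bounds the left side by $1024\,\theta\kappa\sqrt{d_k}/\lambda$. Since $\kappa\le24cT$,

$$\mathcal E\le\frac{2^{15}B}{\delta\lambda}\cdot\frac\kappa T\sqrt{d_k}\le\frac\delta2\sqrt{d_k}$$

for small $c$. By Markov's inequality, (2) holds on at least half of $\Omega'$. That subset has relative measure at least $\frac12e^{-\delta d_k/4}\ge e^{-\delta d_k/2}$ in $\Omega$, as required. □

### B.3 QK-Normalisation

Suppose each query and key of $G$ is an affine function of $z$ multiplied by a Borel, token-dependent scalar in $[1/S,S]$. The proof of (2) is unchanged, since it used only that these maps are bounded and Borel.

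Restrict $\Omega$ so that each of the $2h$ selected scalars is constant up to a factor $1+1/S$. At most $S^2$ intervals are needed per scalar, so we can retain a fraction $S^{-4h}\ge e^{-\delta d}$. Add the vector $\Lambda_\varphi(0)$ to $Z_\varphi$. Modulo this enlarged space, the linear part of $\Lambda_\varphi(\tilde\varphi)$ has norm at most $(B+1)\sqrt{d_k}$ on $\Omega$. Freezing the scalar therefore changes it by at most $(B+1)\sqrt{d_k}/S$.

Thus (2) holds with $2\delta$ in place of $\delta$ and with maps affine in $z$. The width bounds follow as before.

## C The Robust Hull of the Residual Query

For an $m\times m'$ standard Gaussian matrix with $m\ge m'$, all singular values lie in

$$[\sqrt m-\sqrt{m'}-u,\ \sqrt m+\sqrt{m'}+u]$$

with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Hence, with probability $1-o(1)$, each of the finitely many weight matrices and submatrices used below has norm at most $3$. Its least singular value is bounded below by a constant whenever its two dimensions differ by a constant multiple of $d$.

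On the sphere we may write

$$g(x)=\operatorname{GELU}\big(xW_1/\sqrt{1+\varepsilon}\big),\qquad f(x)=g(x)\overline W_2/\sigma(x).$$

Here $\overline W_2$ is $W_2$ with centred rows, and $\sigma(x)=(|g(x)\overline W_2|^2/d+\varepsilon)^{1/2}$ lies between two positive constants. Up to an isometry, $\overline W_2$ is an $r\times(d-1)$ Gaussian matrix, so it has a right inverse of bounded norm. Note also that $|f|\le\sqrt d$.

### C.1 Regularity

**Lemma C.1.** *Let $P$ be the uniform measure on the sphere conditioned on $\max_as_a(x,x)\le\log d$. With probability $1-o(1)$, the conditioning event has measure at least $1/2$ and $(F,P)$ is $B$-regular for a constant $B=B(h,\gamma)$.*

*Proof.* Condition (R1) follows from $|Q|\le\sqrt d$ and the norm bounds.

For (R2), the matrix $W_K^a\in\mathbb R^{d\times d_k}$ has least singular value bounded below. Every key in a ball of radius proportional to $\sqrt d$ therefore has a minimum-norm preimage inside the sphere. Adding a multiple of a fixed kernel vector moves this preimage onto the sphere.

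To obtain a query $u$, set block $a$ of $x$ equal to $2u$, and solve $xW_1=0$ in the other $d-d_k$ coordinates. Since $d-d_k-r\ge(1-1/h-\gamma)d$, the minimum-norm solution has norm $O(|u|)$, and the homogeneous system has a nonzero solution. We move onto the sphere as before. Now $f(x)=0$, so $q_a(x)=u$.

For (R3), choose $y$ on the sphere with $yW_K^a=0$, depending only on $W_K$. Then $yW_V^a$ is standard Gaussian in $\mathbb R^{d_k}$, so $y_\pm=\pm y$ work with probability $1-o(1)$.

Condition (R4) holds by construction. For fixed $x$, the key $k_a(x)$ is standard Gaussian and independent of $Q(x)$, so $\mathbb E\sum_as_a(x,x)^2\le h$. The expected measure of the discarded tokens is at most $h/\log^2d$. Markov's inequality completes the proof. □

### C.2 Anti-Concentration near Subspaces

**Lemma C.2.** *Let $t$ be standard Gaussian in $\mathbb R^d$, and put $\Psi(t)=(t,\operatorname{GELU}(t_1),\dots,\operatorname{GELU}(t_r))$. For all $\eta,A>0$ there is $\delta>0$ such that, for large $d$, every affine subspace $\mathcal V\subset\mathbb R^{d+r}$ of codimension at least $\eta d$ satisfies*

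$$\mathbb P\big(\operatorname{dist}(\Psi(t),\mathcal V)\le\delta\sqrt d\big)\le e^{-Ad}.$$

*Proof.* Call this probability $p$, and let $t'$ be an independent copy of $t$. With probability at least $p^2$, the vector $Y=\Psi(t)-\Psi(t')$ lies within $2\delta\sqrt d$ of the linear subspace parallel to $\mathcal V$.

The vector $Y$ consists of $d$ independent blocks of dimension one or two, with only two distinct laws. Both laws are absolutely continuous. For the two-dimensional law, this holds because

$$(u,u')\mapsto\big(u-u',\ \operatorname{GELU}(u)-\operatorname{GELU}(u')\big)$$

has Jacobian $\operatorname{GELU}'(u)-\operatorname{GELU}'(u')$, a nonzero analytic function.

Given $\vartheta\in(0,1)$, split each law into a *bad* part of mass at most $\vartheta$ and a *good* part with density at most $M$ and coordinates bounded by $M$, where $M=M(\vartheta)\ge1$. Expand the product law into $2^d$ terms. The terms with more than $\eta d/4$ bad blocks have total mass at most $2^d\vartheta^{\eta d/4}$.

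In each other term, delete the coordinates of the bad blocks. The remaining vector has density at most $M^d$ and norm at most $2M\sqrt d$. It must lie within $2\delta\sqrt d$ of a subspace of codimension at least $\eta d/2$. This confines it to a product of two balls.

A ball of radius $\lambda\sqrt d$ in $\mathbb R^j$ has volume at most $\lambda^je^{\pi d}$, since $\int e^{-\pi|u|^2}du=1$. For $\delta\le1/2$ we obtain

$$p^2\le2^d\vartheta^{\eta d/4}+(8M^3e^{2\pi})^d(2\delta)^{\eta d/2}.$$

Choose first $\vartheta$ and then $\delta$ small enough. □

**Lemma C.3.** *For every $\eta>0$ there is $\delta>0$ such that the following holds with probability $1-o(1)$. For every affine subspace $\mathcal V\subset\mathbb R^{2d}$ of dimension at most $d+r-\eta d$, the set*

$$E=\{x\in\mathcal X:\operatorname{dist}((x,f(x)),\mathcal V)\le\delta\sqrt d\}$$

*has uniform measure at most $e^{-2d}$.*

*Proof.* Constants $C$ in this proof do not depend on $\delta\le1$, $d$ or $\mathcal V$. Write $\upsilon$ for the uniform measure.

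Apply the right inverse of $\overline W_2$. On $E$, the vector $(x,g(x)/\sigma(x))$ lies within $C\delta\sqrt d$ of an affine subspace of $\mathbb R^{d+r}$ of codimension at least $\eta d$. Split the range of $\sigma$ into intervals of length $\delta$. One interval gives a subset $E'\subseteq E$ with $\upsilon(E')\ge\delta\upsilon(E)/C$. Freezing $\sigma$ and rescaling, we find that on $E'$ the vector $(x,g(x))$ lies within $C\delta\sqrt d$ of an affine subspace of the same codimension.

The formula for $g$ defines a $C$-Lipschitz map on $\mathbb R^d$. The same conclusion therefore holds on $\{\lambda x:x\in E',\ 1\le\lambda\le1+\delta\}$, a set of volume at least $\delta\upsilon(E')$.

Complete the columns of $W_1/\sqrt{1+\varepsilon}$ by an orthonormal basis of their orthogonal complement. This gives a matrix $\Theta$ with $\|\Theta\|,\|\Theta^{-1}\|\le C$. Under $t=x\Theta$, the thickened set maps into a ball of radius $C\sqrt d$, and its image has Gaussian measure at least $C^{-d}\delta^2\upsilon(E)$. On this image, $\Psi(t)$ lies within $C\delta\sqrt d$ of an affine subspace of codimension at least $\eta d$.

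Lemma C.2 with $A=3+\log C$ now gives $\upsilon(E)\le\delta^{-2}e^{-3d}$ for small $\delta$. This is at most $e^{-2d}$ for large $d$. □

### C.3 Proof of the Threshold

*Proof of Theorem 3.1.* Take $B$ from Lemma C.1 and put $\varepsilon_0=1/(30B\sqrt h)$.

*(a)* Let $z(x)=(x,g(x)/\sigma(x))\in\mathbb R^{d+r}$. The target's queries, keys and values are linear in $z$. Its logits and values are $O(\sqrt d)$, and the readout is concatenation.

*(b)* Projecting each head's queries and keys onto the linear span of its keys does not change the logits. We may therefore assume $\rho\le\min\{D,D_K\}+1$. Each alternative in (4) then gives $\rho\le2d+1$, so $d_k/\sqrt{d_k+\rho}$ is at least a constant multiple of $\sqrt d$.

Fix a small $\delta\le\eta/10$, and suppose $S<\min\{n,e^{\sqrt d}\}^c$ with $c$ small enough for Theorem 2.3 to apply. We obtain a set $\Omega$ of uniform measure at least $\frac12e^{-\delta d}>e^{-2d}$. As in Corollary 2.5, on $\Omega$:

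- $(Q,K)$ lies within $2\delta\sqrt d$ of an affine subspace of dimension at most $D+2\delta d$;
- $K$ lies within $\delta\sqrt d$ of an affine subspace of dimension at most $\min\{D_K,h\rho\}+\delta d$.

The first $d-\lceil\eta d/4\rceil$ columns of $W_K$ have least singular value bounded below in terms of $\eta$. Hence there are a matrix $L$ with $\|L\|\le C_\eta$ and a subspace $Z$ of dimension $\lceil\eta d/4\rceil$ such that $x-K(x)L\in Z$ for all $x$.

Suppose $D\le(1-\eta)(d+r)$. Since $f=2Q-x$, on $\Omega$ the vector $(x,f(x))$ lies within $O_\eta(\delta\sqrt d)$ of an affine subspace of dimension at most

$$D+2\delta d+\dim Z\le d+r-\eta d/2.$$

Under either other alternative, $\min\{D_K,h\rho\}\le(1-\eta)d$. Then on $\Omega$ the token $x$ lies within $O_\eta(\delta\sqrt d)$ of an affine subspace of dimension at most $d-\eta d/2$. Since $f$ takes values in an $r$-dimensional subspace, the same conclusion about $(x,f(x))$ follows.

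For small $\delta$, this contradicts Lemma C.3 applied with $\eta/2$.

*(c)* Partition $\mathcal X$ into finitely many cells, so fine that replacing all keys and values by those of cell representatives changes $F$ by at most $\varepsilon_0\sqrt d$. Use one head with zero queries, keys and biases. Let its value be the indicator vector of the token's cell, with the $\ell^1$ norm. The head returns the histogram of the context, and the readout evaluates the target's formula on that histogram.

The outputs have norm at most $B\sqrt d$, and distinct histograms are at distance at least $n^{-2}$. The formula is also $2B\sqrt d\,e^{2B^2\sqrt{d_k}}$-Lipschitz on the simplex, because all target logits have magnitude at most $B^2\sqrt{d_k}$. The size is therefore at most

$$\max\Big\{d,\ 2B\sqrt d\,\min\{n^2,e^{2B^2\sqrt{d_k}}\}\Big\}\le\min\{n,e^{\sqrt d}\}^C.$$

This construction uses very high-dimensional values. It shows optimality for size as defined in Definition 2.1, and not for parameter count. □

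*Proof of Corollary 3.3.* Lemma C.1 holds for the linear target: we have $|Q|\le3\sqrt d$, and (R2) for queries follows as it does for keys. The last two alternatives in the proof of (b) place a subset of the sphere of measure greater than $e^{-2d}$ within $O_\eta(\delta\sqrt d)$ of an affine subspace of codimension at least $\eta d/2$. This statement concerns the sphere alone. For small $\delta$, Lemma C.3, applied with an auxiliary map $f$, rules it out. □
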